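# Equivalence Queries and DNF Formulas: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Angluin's theorem [2] that equivalence queries with DNF hypotheses do not suffice to identify DNF formulas exactly in polynomial time. As in the original, the target may be promised to be monotone, with $n$ terms of at most $f(n)$ literals each, where $n$ is the number of variables and $f$ is any unbounded function. The dual statement for CNF formulas follows. One use of the pigeonhole principle and one count of subsets replace the covering lemma and the probability estimates of the earlier proofs [2, 3, 6].

## 1 The Idea

Group the variables into pairs, and call an assignment a *selection* if it gives the value 1 to exactly one member of each pair. Each of our targets names $k$ pairs and asserts that all of them contain a 1. For constant $k$, this is a monotone DNF formula of constant size.

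Every selection satisfies every target. So if the learner's formula misses a selection, an adversary can return that selection, and the learner finds out nothing. If the formula covers all the selections with polynomially many terms, then some term has only $O(\log n)$ positive literals, and the formula is satisfied by an assignment with only $O(\log n)$ 1's. Returning that assignment eliminates only $O(\log^k n)$ of the $\Theta(n^k)$ targets. Since we may choose $k$, no polynomial number of queries is enough.

The plan of answering with uninformative counterexamples is Angluin's. Our contribution is the choice of targets, for which the positive counterexamples need no analysis at all.

## 2 Definitions

### 2.1 Formulas

We use the conventions of [2]. The variables are $V_n=\{x_1,\dots,x_n\}$. A *positive literal* is a variable, and a *negative literal* is a negated variable. A *term* is a conjunction of literals, written as a product. A *DNF formula* is a disjunction of a finite list of terms, written as a sum; the list may contain repetitions. A formula is *monotone* if all its literals are positive, and its *size* is the total number of occurrences of literals. Clauses and CNF formulas are defined dually.

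The *weight* of an assignment $a:V_n\to\{0,1\}$ is the number of variables to which it gives the value 1. Logarithms are to base 2.

### 2.2 Learning algorithms and equivalence queries

A learning algorithm is deterministic. It receives $n$ and the size $s$ of an unknown DNF formula over $V_n$, the *target*. In an *equivalence query* it submits a DNF formula $\phi$ over $V_n$. The reply is "yes" if $\phi$ is logically equivalent to the target. Otherwise the reply is "no", together with a *counterexample*, which may be any assignment on which the two formulas differ.

The algorithm *exactly identifies* a class of formulas *in polynomial time* if there is a polynomial $p$ such that, for every target in the class and every legal choice of counterexamples, it halts within $p(n,s)$ steps and outputs a DNF formula equivalent to the target. A query takes at least one step, and writing a formula takes at least one step per term.

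## 3 The Main Result

**Theorem 1 (Angluin [2]).** *Let $f$ be an unbounded function from positive integers to positive integers. Consider the monotone DNF formulas over $V_n$, for $n\ge1$, that have $n$ terms of at most $f(n)$ literals each. No algorithm using only equivalence queries with DNF hypotheses exactly identifies this class in polynomial time. In particular, none does so for the class of all DNF formulas. The same holds with CNF formulas and clauses in place of DNF formulas and terms.*

## 4 The Proof

Let $m=\lfloor n/2\rfloor$. For $1\le i\le m$, the $i$th *pair* consists of $y_i=x_i$ and $z_i=x_{m+i}$. A *selection* is an assignment that gives 1 to exactly one variable in each pair, and 0 to any unpaired variable. There are $2^m$ selections.

### 4.1 A key fact

**Lemma 2.** *If a DNF formula with $t$ terms is satisfied by every selection, then it is satisfied by an assignment of weight at most $\log t$.*

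*Proof.* Some term $\tau$ is satisfied by at least $2^m/t$ selections. Let $P$ be the set of variables that occur positively in $\tau$. Because a selection satisfies $\tau$, the variables of $P$ belong to $|P|$ different pairs, and none of them is negated in $\tau$. Exactly $2^{m-|P|}$ selections give 1 to all of $P$, so
$$2^m/t\le 2^{m-|P|},$$
that is, $|P|\le\log t$. The assignment that is 1 on $P$ and 0 elsewhere satisfies $\tau$. Q.E.D.

### 4.2 The targets and the answers

Let $k$ be a positive integer with $2^k\le n$. For each $k$-element set $I\subseteq\{1,\dots,m\}$, multiply out
$$\prod_{i\in I}(y_i+z_i)$$
to get $2^k$ monotone terms of $k$ literals each. Repeat one of them until there are $n$ terms, and call the resulting DNF formula $\psi_I$. These $\binom mk$ formulas, all of size $kn$, are the targets. An assignment satisfies $\psi_I$ exactly when every pair indexed by $I$ contains a 1.

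The adversary answers every query $\phi$ with "no" and an assignment $c(\phi)$, chosen as follows.

1. If some selection falsifies $\phi$, then $c(\phi)$ is such a selection.
2. Otherwise, $c(\phi)$ is the satisfying assignment constructed in Lemma 2.

### 4.3 How many targets are eliminated?

We say that $\phi$ *eliminates* $\psi_I$ if the two formulas have the same value on $c(\phi)$. If $\phi$ does not eliminate $\psi_I$, then $c(\phi)$ is a legal counterexample to $\phi$ for the target $\psi_I$.

**Lemma 3.** *A DNF formula $\phi$ with at most $q$ terms, where $q\ge1$, eliminates at most $(\log q)^k$ targets.*

*Proof.* In case (1), $c(\phi)$ falsifies $\phi$ and satisfies every target, so none is eliminated. In case (2), $c(\phi)$ satisfies $\phi$ and puts a 1 in at most $\log q$ pairs. It satisfies $\psi_I$ only if all $k$ pairs indexed by $I$ are among these, which leaves at most $(\log q)^k$ choices of $I$. Q.E.D.

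### 4.4 Proof of Theorem 1

Suppose that $A$ identifies the given class of DNF formulas in polynomial time. Choose a positive integer $d$ such that $A$ takes at most $n^d$ steps whenever $n\ge2$ and $s\le n^2$, and put $k=d+1$. For all large $n$ we have $2^k\le n$ and
$$(n^d+1)(d\log n)^k<\binom{\lfloor n/2\rfloor}{k},\tag{$*$}$$
since the right side has order $n^{d+1}$. As $f$ is unbounded, we can fix such an $n$ with $f(n)\ge k$. Every $\psi_I$ then belongs to the class and has size $kn\le n^2$.

Run $A$ against the adversary on inputs $n$ and $kn$, stopping after $n^d$ steps if it has not halted. List its queries and its output, if any. The list has at most $n^d+1$ formulas, each with at most $n^d$ terms. By Lemma 3 and $(*)$, some target $\psi_I$ is eliminated by none of them.

All the adversary's answers are legal for this target, so $A$ must have halted with an output $\phi$ equivalent to $\psi_I$. But $\phi$ is on the list, so it differs from $\psi_I$ on $c(\phi)$. This is a contradiction.

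For CNF formulas, note that exchanging "and" with "or" turns a formula computing $g(a)$ into one computing $\neg g(\bar a)$, where $\bar a$ is the complement of $a$. The exchange turns clauses into terms and leaves the literals unchanged. Applying it to every query and to the output, and complementing every counterexample, would turn a learner for the CNF class into one for the DNF class. Q.E.D.

## 5 Comments

Angluin proved the theorem in [2] and, as part of her method of *approximate fingerprints*, in [3]. Hellerstein, Kletenik, Sellie and Servedio [6] sharpened that argument quantitatively. These proofs take as targets all monotone formulas with a given number and length of terms. They use a covering argument to show that a small DNF formula accepts an assignment with few 1's or rejects one with few 0's. They then make two estimates, one for each kind of assignment, of the probability that a random target is eliminated, and choose parameters to make both small. Here Lemma 2 takes the place of the covering argument, one of the two probabilities is zero, and the other is a count of subsets. Treating the output as one more query, a standard device, also removes the need for the lemma of [2] on logically equivalent targets.

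Lemma 3 is an instance of Angluin's method, and the step of setting only the positive literals of a term to 1 comes from [2]. The count in Lemma 2 is a variant of the folklore proof that $\prod_{i=1}^m(y_i+z_i)$ needs $2^m$ terms in DNF. Bshouty [4] also bounds the number of positive literals in terms of small DNF formulas, in proving conditional lower bounds for pac-learning. Lavín and Raghavan [7] showed that decision trees have approximate fingerprints. Guijarro, Lavín and Raghavan [5] gave negative results for equivalence queries whose targets, like ours, depend on few variables. We know [5] and [7] only from their abstracts and have not compared their proofs with ours.

Section 4.4 uses the running time only to bound the number and size of the formulas. If an algorithm identifies every $\psi_I$ with at most $r$ queries, and its queries and output have at most $q$ terms each, the same count gives
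$$(r+1)(\log q)^k\ge\binom{\lfloor n/2\rfloor}{k}.$$
For fixed $k$ and polynomial $q$, this means $r=\Omega((n/\log n)^k)$. The exponent is best possible: Valiant's algorithm [8], as adapted in [1], identifies any DNF formula with at most $k$ literals per term using $O(n^k)$ queries of $O(n^k)$ terms each. Thus $O(n^d)$ queries of polynomial size suffice for terms of length $d$, but not for terms of length $d+1$, even when the target is monotone and has only $2^{d+1}$ distinct terms. The report [2] closes by suggesting that sharp bounds on the term length might be obtainable. This gives such a bound when cost is measured by the number of polynomial-size queries.

The repeated terms in $\psi_I$ are only a convenience. To get $n$ distinct terms, none of them redundant, take $m=\lfloor n/4\rfloor$ and pad every target with the same $n-2^k$ distinct products of two different unpaired variables. This is possible for large $n$. Every $c(\phi)$ is 0 on the unpaired variables, so the argument is unaffected.

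The shorter proof has a quantitative cost that does not affect Theorem 1. To defeat a polynomial of degree $d$, our targets use $2^{d+1}$ distinct terms, where those of [2] use $O(d)$. We also do not recover the $2^{\Omega(\sqrt{n\log n})}$ lower bound of [6] for targets of polynomial size.
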